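\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\XC}{\mathcal{X}}
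\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Control sets of linear control systems on nilpotent groups:\\ a short proof and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear control system on a connected nilpotent Lie group that satisfies the Lie algebra rank condition. A theorem of Da Silva and Rojas states that, if the singularities of the drift form a compact set, then there is exactly one control set with nonempty interior, and its closure contains the singularities. We show by a six-dimensional example that the existence claim is false as stated, and we give a short proof of the corrected theorem. Uniqueness and the claim about the closure hold without compactness. Existence holds when the set of singularities is compact and the derivation $A$ of the drift satisfies $\ker A^2=\ker A$, a condition that the original argument uses tacitly.
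\end{abstract}

{\small {\bf Keywords:} Linear control systems, control sets, nilpotent Lie groups}

{\small {\bf Mathematics Subject Classification (2020):} 22E25, 93B05, 93C05}

\section{Introduction}

Control sets are the maximal regions in which a control system is approximately controllable. For a linear system on $\R^n$ with a bounded control range containing the origin in its interior, the Kalman condition yields exactly one control set with nonempty interior. On a Lie group the corresponding question is harder, because the Lie algebra rank condition (LARC) does not make the system locally controllable at the identity.

Da Silva and Rojas studied this question on connected nilpotent groups. Their main result \cite[Theorem 3.4]{DR} asserts that, under the LARC, a drift with a compact set of singularities gives a unique control set with nonempty interior, whose closure contains the singularities. Da Silva \cite{DS25} extended the result to solvable groups, assuming compactness of the nilpotent part of the \emph{generalized} kernel of the drift. More recently \cite{DS26}, he proved uniqueness for a class of groups that includes the solvable ones, without any compactness assumption.

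The theorem of \cite{DR} cannot be proved in the form in which it is printed, because its existence claim is false (Example \ref{example}). Let $A$ be the derivation of the drift. The argument in \cite{DR} factors out the singularities and takes the induced derivation to be invertible, which is true only when $\ker A^2=\ker A$. We prove the following for systems satisfying the LARC on a connected nilpotent group (Theorem \ref{main}). There is at most one control set with nonempty interior. If there is one, its closure contains every singularity of the drift. There is one if the singularities form a compact set and $\ker A^2=\ker A$. This covers every case to which the argument of \cite{DR} applies, and it gives the printed statement in full for regular drifts and for simply connected groups.

Our contributions are the counterexample and the proof. The corrected theorem under the hypothesis $\ker A^2=\ker A$ is the nilpotent case of \cite{DS25}, and unconditional uniqueness is in \cite{DS26}. Here existence is a local matter, settled by one derivative at the identity. Uniqueness and the closure property both come from the identity $\OC^+(x)N^-=N$ of Lemma \ref{key}, where $N^-$ is the stable subgroup of the drift. In contrast with \cite{DR}, we need no global inverse of the map $x\mapsto x\varphi_T(x)^{-1}$, no connectedness of reachable sets, no continuation across resonant times and no quotient systems. In contrast with \cite{DS26}, we need no analysis of Jordan blocks and no product decomposition of the group.

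Several ingredients are borrowed. The map $x\mapsto x\varphi_T(x)^{-1}$ and the use of elements of finite order to close a trajectory come from \cite{DR}. Lemma \ref{attraction} is the contraction argument of Ayala, Da Silva and Zsigmond \cite[Theorem 3.10]{ADZ}. The idea of accumulating small displacements along a central series is taken from \cite{DS16, DS26}. The statement of Lemma \ref{key} could also be deduced from \cite[Theorem 3.9]{DS26} and the decomposition in \cite[Proposition 2.9]{DS16}. We use none of these results. The only theorem we import from control theory is Krener's accessibility theorem.

Section 2 fixes the setting and describes control sets by means of periodic points. Section 3 contains two lemmas and the proof of the theorem. Section 4 presents the counterexample.

\subsection*{Notations}

Throughout, $N$ is a connected nilpotent Lie group with identity $e$, and its Lie algebra $\fn$ is identified with the right-invariant vector fields. We write $\inner$ and $\cl$ for interior and closure in $N$. For $B,C\subset N$, we put $BC:=\{bc;\ b\in B,\ c\in C\}$. References to \cite{DR} are to its arXiv version.

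\section{Background}

\subsection{Linear vector fields}

A vector field $\XC$ on $N$ is {\bf linear} if its flow $\{\varphi_t\}_{t\in\R}$ consists of automorphisms. Its derivation $A$ is given by $AY=[Y,\XC]$ for $Y\in\fn$, and
$$(d\varphi_t)_e=\rme^{tA},\qquad \varphi_t(\exp X)=\exp(\rme^{tA}X).$$
The field is {\bf regular} if $\det A\neq0$. Its singularities form the closed subgroup $\fix(\varphi)$ of points fixed by every $\varphi_t$, and the Lie algebra of this subgroup is $\ker A$. The sets
$$N^-:=\Big\{g\in N;\ \lim_{t\to+\infty}\varphi_t(g)=e\Big\},\qquad N^+:=\Big\{g\in N;\ \lim_{t\to-\infty}\varphi_t(g)=e\Big\}$$
are $\varphi$-invariant subgroups.

Since $N$ is connected and nilpotent, $\exp$ is onto and the Baker--Campbell--Hausdorff formula is a finite sum, valid on all of $\fn$. Let $\fa$ be an ideal, $X\in\fn$ and $Y\in\fa$. Every iterated bracket of $X$ and $Y$, or of $-X$ and $X+Y$, lies in $\fa$. The formula therefore shows that $\exp\fa$ is a subgroup and that
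\begin{equation}\label{BCH}
\exp(X+\fa)=(\exp X)(\exp\fa)=(\exp\fa)(\exp X).
\end{equation}

\subsection{Linear control systems}

A {\bf linear control system (LCS)} on $N$ has the form
$$\dot x(t)=\XC(x(t))+\sum_{j=1}^m u_j(t)Y^j(x(t)),\eqno(\Sigma_N)$$
where the {\bf drift} $\XC$ is linear and $Y^1,\dots,Y^m\in\fn$. The controls $u\in\UC$ are the piecewise constant functions with values in a compact convex set $\Omega\subset\R^m$ having $0$ in its interior. The solutions $\phi(t,x,u)$ are defined for all times and satisfy
\begin{equation}\label{translation}
\phi(t,xg,u)=\phi(t,x,u)\,\varphi_t(g).
\end{equation}
Indeed, both sides solve the same equation, because the $\varphi_t$ are automorphisms and the $Y^j$ are right-invariant. Put
$$\OC^+_t(x):=\{\phi(t,x,u);\ u\in\UC\},\qquad \OC^+(x):=\bigcup_{t>0}\OC_t^+(x),\qquad \OC^-(x):=\{y;\ x\in\OC^+(y)\}.$$
For $B\subset N$, we write $\OC^+_t(B)$ for the union of the sets $\OC^+_t(y)$, $y\in B$. The set $\OC^+(x)$ and its closure are positively invariant, and $\OC^-(x)$ is negatively invariant. Changing the sign of all the vector fields gives the {\bf time-reversed} LCS. This exchanges $\OC^+$ with $\OC^-$ and $N^+$ with $N^-$.

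Let $U_T:=\inner\OC^+_T(e)$. By (\ref{translation}) we have $\OC^+_T(y)=\OC^+_T(e)\varphi_T(y)$, so
\begin{equation}\label{open}
z\in\inner\OC^+_T(y)\iff z\,\varphi_T(y)^{-1}\in U_T.
\end{equation}
In particular, this is an open condition on the pair $(y,z)$.

The system satisfies the {\bf LARC} if no proper $A$-invariant subalgebra of $\fn$ contains $Y^1,\dots,Y^m$. In that case the Lie algebra generated by the vector fields of the system contains $\fn$, so it spans every tangent space. Krener's theorem (\cite{Kr}, see also \cite[Chapter 3]{Ju}) says that, under this spanning condition and for any $T>0$, each point lies in the closure of the interior of the set reachable from it in time at most $T$. A trajectory can wait at $e$ with the control $u=0$, so the set reachable from $e$ in time at most $T$ is $\OC_T^+(e)$. Hence the LARC gives
\begin{equation}\label{Krener}
e\in\cl U_T\quad\mbox{for all }T>0.
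\end{equation}

\begin{definition}\label{controlset}
A {\bf control set} is a nonempty set $D\subset N$ that is maximal with the following two properties:
\begin{itemize}
\item[(i)] for each $y\in D$ there is $u\in\UC$ with $\phi(t,y,u)\in D$ for all $t\geq0$;
\item[(ii)] $D\subset\cl\OC^+(y)$ for each $y\in D$.
\end{itemize}
\end{definition}

We call $x$ an {\bf inner periodic point} if $x\in\inner\OC_T^+(x)$ for some $T>0$. By (\ref{open}), this is equivalent to the existence of $T>0$ and of a neighborhood $V$ of $x$ such that
\begin{equation}\label{V}
\mbox{every point of $V$ can be steered to every point of $V$ in time $T$.}
\end{equation}
Thus the notion is unchanged by time reversal. The next proposition is standard (compare \cite[Chapter 3]{CK}). We include its proof for completeness.

\begin{proposition}\label{standard}
For a LCS satisfying the LARC, the following hold.
\begin{enumerate}
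\item If $x$ is an inner periodic point, then $D_x:=\cl\OC^+(x)\cap\OC^-(x)$ is a neighborhood of $x$, and it is the only control set containing $x$.
\item Every control set with nonempty interior contains an inner periodic point.
\end{enumerate}
\end{proposition}

\begin{proof}
1. With $V$ as in (\ref{V}), we have $V\subset D_x$. Given $y\in D_x$, steer $y$ to $x$ and then repeat a loop at $x$ forever. This trajectory stays in $D_x$. Also $D_x\subset\cl\OC^+(x)\subset\cl\OC^+(y)$, so $D_x$ satisfies (i) and (ii).

Now let $D\ni x$ satisfy (ii), and let $y\in D$. Then $y\in\cl\OC^+(x)$. Moreover $\OC^+(y)$ meets $V$, so $y\in\OC^-(x)$. Hence $D\subset D_x$, which proves both maximality and uniqueness.

2. Let $D$ be a control set and $y\in\inner D$. Choose $T>0$ so small that $\varphi_T(y)\in\inner D$. By (\ref{Krener}), the set $\inner\OC^+_T(y)=U_T\varphi_T(y)$ contains a point $x\in D$. By (\ref{open}), $x\in\inner\OC^+_T(y')$ for all $y'$ near $y$. By (ii), we may take $y'\in\OC^+_s(x)$ for some $s>0$. Then $x\in\inner\OC^+_{s+T}(x)$.
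\end{proof}

\section{Control sets of LCSs}

We first describe the orbits of an inner periodic point in terms of $N^-$ and $N^+$. The theorem then follows quickly.

\subsection{Orbits of inner periodic points}

In both lemmas below, the second assertion is the first one for the time-reversed system, so we prove only the first.

\begin{lemma}\label{attraction}
If $x$ is an inner periodic point, then $\OC^-(x)N^-\subset\OC^-(x)$ and $\OC^+(x)N^+\subset\OC^+(x)$.
\end{lemma}

\begin{proof}
Let $y\in\OC^-(x)$ and $g\in N^-$. Steering $y$ to $x$ and repeating a loop gives a control $u$ and times $t_n\to+\infty$ with $\phi(t_n,y,u)=x$. By (\ref{translation}),
$$\phi(t_n,yg,u)=x\varphi_{t_n}(g)\longrightarrow x.$$
So $yg$ can be steered into the neighborhood $V$ of (\ref{V}), and from there to $x$.
\end{proof}

\begin{lemma}\label{key}
If $x$ is an inner periodic point, then $\OC^+(x)N^-=N$ and $\OC^-(x)N^+=N$.
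\end{lemma}

\begin{proof}
The lower central series of $\fn$ is $A$-invariant, and any subspace lying between two of its consecutive terms is an ideal. We can therefore refine it to a chain of $A$-invariant ideals
$$\{0\}=\fn_0\subset\fn_1\subset\dots\subset\fn_k=\fn$$
such that $A$ acts irreducibly on each $\fn_i/\fn_{i-1}$. Put
$$N_i:=\exp\fn_i,\qquad M_i:=\OC^+(x)N_i.$$
Each $N_i$ is a $\varphi$-invariant subgroup, so each $M_i$ is positively invariant by (\ref{translation}). Since $M_k=N$ and $M_0=\OC^+(x)$, it suffices to prove that $M_iN^-\subset M_{i-1}N^-$ for $i=1,\dots,k$.

Fix $i$. By irreducibility, $\fn_i/\fn_{i-1}$ is a line or a plane on which $\rme^{tA}$ acts as $\rme^{at}$ times a rotation, for some $a\in\R$ and a suitable Euclidean norm. Pulling back this norm gives a seminorm $|\cdot|$ on $\fn_i$ that vanishes exactly on $\fn_{i-1}$ and satisfies $|\rme^{tA}X|=\rme^{at}|X|$.

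\medskip
{\bf Case 1: $a<0$.} The eigenvalues of $A$ on $\fn_i/\fn_{i-1}$ have negative real part, so the stable subspace of $A|_{\fn_i}$ projects onto this quotient. The exponential of a stable vector lies in $N^-$. Hence (\ref{BCH}) gives $N_i\subset N_{i-1}N^-$, and so $M_iN^-\subset M_{i-1}N^-$.

\medskip
{\bf Case 2: $a\geq0$.} Take $T>0$ with $x\in\inner\OC^+_T(x)$, and for $r>0$ put
$$B_r:=\{\exp X;\ X\in\fn_i,\ |X|\leq r\}.$$
These sets satisfy
$$B_{r+s}\subset B_rB_s,\qquad N_{i-1}B_r=B_r,\qquad B_r\subset\varphi_T(B_r).$$
The first relation comes from splitting $\exp X$ along its one-parameter subgroup, the second from (\ref{BCH}), and the third from $a\geq0$. A vector of small seminorm is a small vector plus an element of $\fn_{i-1}$. So (\ref{BCH}) also gives $\varepsilon>0$ with
$$xB_\varepsilon\subset\OC^+_T(x)N_{i-1}\subset M_{i-1}.$$
If $xB_r\subset M_{i-1}$ for some $r>0$, then by (\ref{translation}) and positive invariance,
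$$xB_{\varepsilon+r}\subset xB_\varepsilon B_r\subset\OC_T^+(x)B_r\subset\OC_T^+(x)\varphi_T(B_r)=\OC^+_T(xB_r)\subset M_{i-1}.$$
By induction $xB_{n\varepsilon}\subset M_{i-1}$ for all $n\geq1$, that is, $xN_i\subset M_{i-1}$. Therefore $\OC^+_t(x)N_i=\OC^+_t(xN_i)\subset M_{i-1}$ for all $t>0$, which means that $M_i\subset M_{i-1}$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
Let $\Sigma_N$ be a LCS on a connected nilpotent Lie group that satisfies the LARC.
\begin{enumerate}
\item There is at most one control set with nonempty interior.
\item If there is one, its closure contains $\fix(\varphi)$.
\item There is one if $\ker A^2=\ker A$ and the identity component $H$ of $\fix(\varphi)$ is compact. The latter holds in particular when $\fix(\varphi)$ is compact.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{standard}, the control sets with nonempty interior are exactly the sets $D_x$ with $x$ an inner periodic point.

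\medskip
1. Let $x$ and $y$ be inner periodic points. By Lemma \ref{key}, there is $g\in N^-$ with $yg\in\OC^+(x)$. By Lemma \ref{attraction} applied to $y$, we have $yg\in\OC^-(y)$. So $x$ can be steered to $y$, and by symmetry $y$ can be steered to $x$. Hence $y\in D_x$, and $D_x=D_y$.

\medskip
2. Let $x$ be an inner periodic point and $h\in\fix(\varphi)$. By Lemma \ref{key}, there are $p\in N^-$ and $q\in N^+$ with
$$hp\in\OC^+(x),\qquad hq\in\OC^-(x).$$
Under the zero control, $\varphi_t(hp)=h\varphi_t(p)\to h$ as $t\to+\infty$, so $h\in\cl\OC^+(x)$. Lemma \ref{attraction} and the continuity of right translations then give $hN^+\subset\cl\OC^+(x)$. Consequently, for $t\geq0$,
$$h\varphi_{-t}(q)=\varphi_{-t}(hq)\in hN^+\cap\OC^-(x)\subset D_x.$$
These points tend to $h$ as $t\to+\infty$.

\medskip
3. Since $\ker A^2=\ker A$, we have $\fn=\im A\oplus\ker A$, and $A$ is invertible on $\im A$. Fix $T>0$ so small that $I-\rme^{TA}$ is also invertible on $\im A$. Consider
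$$F:N\times H\to N,\qquad F(x,h):=x\,h\,\varphi_T(x)^{-1}.$$
Its differential at $(e,e)$ is $(X,Y)\mapsto(I-\rme^{TA})X+Y$, which maps $\fn\times\ker A$ onto $\fn$. So the image of $F$ is a neighborhood of $e$, and by (\ref{Krener}) the open set $F^{-1}(U_T)$ is nonempty.

Every element of the compact connected Lie group $H$ lies in a torus, so the elements of finite order are dense in $H$. Hence $F^{-1}(U_T)$ contains a pair $(x,h)$ with $h^n=e$ for some $n\geq1$. Since $\varphi_T(h)=h$, condition (\ref{open}) gives
$$xh^{j+1}\in\inner\OC^+_T(xh^j),\qquad j=0,\dots,n-1.$$
By concatenation, $x=xh^n\in\inner\OC^+_{nT}(x)$. Thus $x$ is an inner periodic point.
\end{proof}

\begin{corollary}
Let $\Sigma_N$ satisfy the LARC. Assume either that the drift is regular, or that $N$ is simply connected and $\fix(\varphi)$ is compact. Then there is exactly one control set with nonempty interior, and its closure contains $\fix(\varphi)$.
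\end{corollary}

\begin{proof}
If the drift is regular, then $\ker A^2=\ker A=\{0\}$ and $H=\{e\}$, so Theorem \ref{main} applies. In the second case $\exp$ is a diffeomorphism and maps the subspace $\ker A$ into the compact set $\fix(\varphi)$. This forces $\ker A=\{0\}$, so the drift is regular.
\end{proof}

\begin{remark}
The hypothesis of item 3 is equivalent to compactness of the connected subgroup $K$ whose Lie algebra is the generalized kernel of $A$. This is the hypothesis of \cite{DS25} in the nilpotent case. Indeed, $K=H$ when $\ker A^2=\ker A$. Conversely, if $K$ is compact then it is a torus. A continuous flow of automorphisms of a torus is trivial, so $A$ vanishes on its generalized kernel.
\end{remark}

\section{A LCS with compact singular set and no control set with nonempty interior}

We now show that the condition $\ker A^2=\ker A$ cannot be removed from item 3 of Theorem \ref{main}. The obstruction is a monotone function, as in \cite[Example 4.1]{DR}. The new feature is that the kernel of the derivation is central and is wrapped into a torus.

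\begin{example}\label{example}
Let $N$ be the set of points $x=(x_1,\dots,x_6)$ with $x_1,x_2,x_3,x_5\in\R$ and $x_4,x_6\in\R/\Z$, with the product
$$xy:=(x_1+y_1,\ x_2+y_2,\ x_3+y_3,\ x_4+y_4,\ x_5+y_5+x_2y_1,\ x_6+y_6+x_3y_1).$$
The extra terms are bilinear in coordinates that simply add, so this is a group law. Commutators involve only the last two coordinates and are central. Thus $N$ is a connected two-step nilpotent Lie group. Consider the system
$$\dot x_1=u,\quad \dot x_2=x_1,\quad \dot x_3=x_2,\quad \dot x_4=x_3,\quad \dot x_5=\tfrac12x_1^2,\quad \dot x_6=x_5,\qquad u\in[-1,1].$$

{\it It is a LCS.} The control field $Y=\partial_1$ generates the left translations by $(s,0,\dots,0)$, so it is right-invariant. The drift
$$\XC=x_1\partial_2+x_2\partial_3+x_3\partial_4+\tfrac12x_1^2\,\partial_5+x_5\partial_6$$
has the flow
\begin{align*}
\varphi_t(x)=\big(&x_1,\ \ x_2+tx_1,\ \ x_3+tx_2+\tfrac{t^2}{2}x_1,\ \ x_4+tx_3+\tfrac{t^2}{2}x_2+\tfrac{t^3}{6}x_1,\\
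&x_5+\tfrac t2x_1^2,\ \ x_6+tx_5+\tfrac{t^2}{4}x_1^2\big).
\end{align*}
The first four coordinates of $\varphi_t(xy)$ and $\varphi_t(x)\varphi_t(y)$ agree by linearity. For both points, the fifth and sixth coordinates are
$$x_5+y_5+x_2y_1+\tfrac t2(x_1+y_1)^2,\qquad x_6+y_6+x_3y_1+t(x_5+y_5+x_2y_1)+\tfrac{t^2}{4}(x_1+y_1)^2.$$
Hence each $\varphi_t$ is an automorphism.

\medskip
{\it It satisfies the LARC.} We have
$$AY=\partial_2+x_1\partial_5,\quad A^2Y=\partial_3+x_1\partial_6,\quad A^3Y=\partial_4,\quad [Y,AY]=\partial_5,\quad [Y,A^2Y]=\partial_6.$$
Together with $Y$, these fields form a basis of $\fn$.

\medskip
{\it Its set of singularities is compact.} The drift vanishes exactly where $x_1=x_2=x_3=x_5=0$. So $\fix(\varphi)$ is the torus $(\R/\Z)^2$ with coordinates $x_4,x_6$.

\medskip
{\it It has no control set with nonempty interior.} The real coordinate $x_5$ is nondecreasing along every trajectory. If $x$ and $y$ lie in the same control set, property (ii) gives $y_5\geq x_5$ and $x_5\geq y_5$. Every control set is therefore contained in a level set of $x_5$, and has empty interior.
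\end{example}

\begin{remark}
The example satisfies all the hypotheses of \cite[Theorem 3.4]{DR}. In it, $A\partial_5=\partial_6$ and $A\partial_6=0$, so $\ker A^2\neq\ker A$, and the derivation $A'$ induced on $\fn/\ker A$ is singular. The step of \cite{DR} that fails is the assertion $\det A'\neq0$. The example does not conflict with \cite{DS25}, since its generalized kernel is the whole noncompact group $N$.
\end{remark}

\begin{thebibliography}{9}

\bibitem{ADZ} V. Ayala, A. Da Silva and G. Zsigmond, \emph{Control sets of linear systems on Lie groups}, Nonlinear Differ. Equ. Appl. 24, 8 (2017). Numbering as in arXiv:1412.3179.

\bibitem{CK} F. Colonius and W. Kliemann, \emph{The Dynamics of Control}, Birkh\"auser, 2000.

\bibitem{DS16} A. Da Silva, \emph{Controllability of linear systems on solvable Lie groups}, SIAM J. Control Optim. 54 (2016), 372--390.

\bibitem{DS25} A. Da Silva, \emph{Existence and uniqueness of control sets with a nonempty interior for linear control systems on solvable groups}, arXiv:2501.07757 (2025).

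\bibitem{DS26} A. Da Silva, \emph{Open reachable sets and control sets for linear control systems on Lie groups}, arXiv:2612.26591 (2026).

\bibitem{DR} A. Da Silva and A. F. P. Rojas, \emph{Weak condition for the existence of control sets with a nonempty interior for linear control systems on nilpotent groups}, arXiv:2311.07364 (2023).

\bibitem{Ju} V. Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1997.

\bibitem{Kr} A. J. Krener, \emph{A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems}, SIAM J. Control 12 (1974), 43--52.

\end{thebibliography}

\end{document}
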